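# A Short Proof of the LASSO Bandit Regret Bound

Claude

*Autonomous unpublished manuscript*

The LASSO Bandit of Bastani and Bayati (2020) learns personalized decisions from high-dimensional covariates, with expected regret $\mathcal O(s_0^2[\log T+\log d]^2)$. We derive this bound from a single lemma, applied once to each of the algorithm's two estimators. The only concentration result we quote is Bernstein's inequality for independent scalar variables. The algorithm and its tuning are unchanged, and our explicit bound is smaller than the original one and valid at every horizon. The proof compares each arm's data, path by path, with an i.i.d. sum over a deterministic window of time. We also settle the role of a compatibility condition on sub-optimal arms, which the original proof uses but the original statement omits. Without it the regret can be linear, although the bound is restored once the compatibility constant is taken small enough.

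*Key words:* contextual bandits, LASSO, forced sampling, regret analysis, adaptively collected data

## 1. Introduction

A physician choosing a treatment, or a platform choosing an advertisement, may record thousands of features of each individual, of which few matter. The effect of each decision must be learned along the way, and only from the decisions actually taken. Bastani and Bayati (2020), henceforth BB, showed that a LASSO-based policy can do this at a cost that is poly-logarithmic in both the number of individuals $T$ and the number of features $d$.

The difficulty is that the policy selects its own training data. BB locate an i.i.d. subsample within the data of each arm and bound the fraction of the data that it occupies. They then transfer a compatibility condition from the population to the subsample, and from the subsample to the whole. Their analysis takes three propositions and twenty-one lemmas.

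We show that the distribution of the selected data never needs to be identified. Fix a window of time in advance, and consider the users in it for whom arm $i$ is clearly best. Sums over these users are sums of i.i.d. terms that do not involve the policy. On every sample path on which these users all receive arm $i$, they supply the curvature that the LASSO needs.

### 1.1. Main Contributions

**Proof.** Lemma 1 turns this observation into an error bound for an arbitrary non-anticipating sample. It replaces the construction of i.i.d. subsamples, the concentration of dependent counts, and the separate analyses of the two estimators. The complete proof of the regret bound is in §4 and quotes no result on bandits or on the LASSO.

**Bound.** The leading constant improves by a factor of 64. The initialization cost, which is of order $s_0^4\log^2d$ in BB's explicit bound, becomes $\mathcal O(s_0^2\log d)$.

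**Assumptions.** BB state their compatibility condition for optimal arms, but their proof invokes it for all arms. We work with the condition as their proof uses it. The Appendix shows that, with the condition as printed, the bound holds for every sufficiently small compatibility constant and can fail for larger ones.

### 1.2. Related Literature

The two-estimator design, the screening argument and the use of the margin condition are due to Goldenshluger and Zeevi (2013) and BB. Wang et al. (2018) adapt forced sampling to a concave penalty. Wang and Cheng (2020) extend BB's analysis to batches, keeping the argument based on the fraction of well-allocated samples. Li et al. (2022) give a simple analysis of an explore-then-commit policy, whose regret grows like $T^{2/3}$. Liu and Song (2025) obtain nearly minimax rates with a different algorithm and different assumptions. We are not aware of an earlier simplified proof of BB's theorem itself.

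Two papers on bandits with one shared parameter are close in spirit. Oh et al. (2021) dispense with i.i.d. samples under a symmetry assumption on the covariates. Lee et al. (2025) work with an unnormalized loss and draw curvature from the optimal arm alone.

The ingredients of our proof are known. The basic inequality for the LASSO and the entrywise perturbation of a Gram matrix are standard (Bühlmann and van de Geer 2011, Chapter 6). Controlling a sum of random length by an exponential supermartingale is classical (see, e.g., de la Peña 1999). BB discard rows of a Gram matrix in their Lemma EC.7, and count samples over recent exploitation periods in their Lemma EC.14. Our contribution is to apply such a window to the whole Gram matrix and to state the outcome as a pathwise implication, which makes the intermediate results unnecessary.

We recall the model in §2, and the algorithm and theorem in §3. The proof occupies §4, and §5 concludes.

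## 2. Problem Formulation

**Notation.** Write $[n]=\{1,\dots,n\}$. For $v\in\mathbb R^d$ and $I\subset[d]$, the vector $v_I$ agrees with $v$ on $I$ and vanishes elsewhere. Logarithms are natural unless a base is shown.

There are $K$ arms, with unknown parameters $\beta_i\in\mathbb R^d$ that have at most $s_0$ nonzero entries each. Covariates $X_1,X_2,\dots$ are i.i.d. copies of a random vector $X$ with values in $\mathcal X\subset\mathbb R^d$. At time $t$ the decision-maker sees $X_t$, selects an arm $\pi_t$, and observes $Y_{\pi_t,t}$, where
$$Y_{i,t}=X_t^\top\beta_i+\varepsilon_{i,t}.$$
The noise variables are independent of each other and of the covariates. For some $\sigma>0$, they satisfy $\mathbb E[e^{\theta\varepsilon_{i,t}}]\le e^{\theta^2\sigma^2/2}$ for all real $\theta$.

The *gap* of arm $i$ at $x$ is $g_i(x)=\max_jx^\top(\beta_j-\beta_i)$. The expected regret at time $t$ is $r_t=\mathbb E[g_{\pi_t}(X_t)]$, and $R_T=\sum_{t=1}^Tr_t$.

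### 2.1. Assumptions

**Assumption 1 (Parameter set).** *We have $\|x\|_\infty\le x_{\max}$ on $\mathcal X$, and $\|\beta_i\|_1\le b$ for every arm.*

In particular, no gap exceeds $2bx_{\max}$.

**Assumption 2 (Margin condition).** *For all $i\ne j$ and $\kappa>0$, we have $\Pr[0<|X^\top(\beta_i-\beta_j)|\le\kappa]\le C_0\kappa$.*

**Assumption 3 (Arm optimality).** *There are $h,p_\ast>0$ and a partition $[K]=\mathcal K_{opt}\cup\mathcal K_{sub}$ with the following properties. If $i\in\mathcal K_{sub}$, then $g_i>h$ on $\mathcal X$. If $i\in\mathcal K_{opt}$, then $\Pr[X\in U_i]\ge p_\ast$, where*
$$U_i=\Big\{x\in\mathcal X:\ x^\top\beta_i>\max_{j\ne i}x^\top\beta_j+h\Big\}.$$

For $i\in\mathcal K_{sub}$, let $U_i$ be any set with $\Pr[X\in U_i]\ge p_\ast$, such as $\mathcal X$ itself or the region of an optimal arm. Put $\Sigma_i=\mathbb E[XX^\top\mid X\in U_i]$.

**Assumption 4 (Compatibility condition).** *There is $\phi_0>0$ such that for every arm $i$, with $I=\mathrm{supp}(\beta_i)$,*
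$$v^\top\Sigma_iv\ge\phi_0^2\|v_I\|_1^2/s_0\qquad\text{whenever }\|v_{I^c}\|_1\le3\|v_I\|_1 .$$

BB have $|I|$ in place of $s_0$, which is a slightly stronger requirement.

**Remark 1.** BB print Assumption 4 for $i\in\mathcal K_{opt}$ only. However, their Proposition 2 concerns every arm, and its proof (their §EC.3) assumes both $\Pr[X\in U_i]\ge p_\ast$ and compatibility of $\Sigma_i$ for the arm in question. Our formulation makes this explicit. It adds nothing if $\mathcal K_{sub}$ is empty, or if $\lambda_{\min}(\Sigma_j)\ge\phi_0^2$ for one optimal arm $j$. The printed version is treated in the Appendix.

## 3. LASSO Bandit Algorithm

### 3.1. LASSO Estimation

Given an arm $i$, a finite set of times $\mathcal S$ and $\lambda>0$, let
$$\hat\beta_i(\mathcal S,\lambda)\in\arg\min_{\beta}\Big\{\frac1{|\mathcal S|}\sum_{u\in\mathcal S}(Y_{i,u}-X_u^\top\beta)^2+\lambda\|\beta\|_1\Big\},$$
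with $\hat\beta_i(\emptyset,\lambda)=0$. All ties, here and below, are broken by a fixed measurable rule.

### 3.2. Description of Algorithm

The inputs are $h$, an integer $q$, and penalties $\lambda_1,\lambda_{2,0}$. Put $N=Kq$ and $\lambda_{2,t}=\lambda_{2,0}\sqrt{\log(dt)/t}$. Time alternates between *forced blocks* $B_k$ and *free periods* $F_k$, which are the integer intervals
$$B_k=\big((2^{k-1}-1)N,\ 2^{k-1}N\big],\qquad F_k=\big(2^{k-1}N,\ (2^k-1)N\big],\qquad k\ge1 .$$
In each forced block, arms $1,\dots,K$ are played in turn, $q$ times each. This is the schedule in BB's equation (2).

Let $\mathcal T_i^k$ be the $kq$ forced times of arm $i$ in the first $k$ blocks, and let $\tilde\beta_{i,k}=\hat\beta_i(\mathcal T_i^k,\lambda_1)$ be the *forced-sample estimator*. Let $\mathcal S_{i,t}=\{u\le t:\pi_u=i\}$. At a time $t\in F_k$, the algorithm takes two steps.

1. It screens the arms, keeping $\hat{\mathcal K}=\{i:\ \max_jX_t^\top(\tilde\beta_{j,k}-\tilde\beta_{i,k})\le h/2\}$.
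2. It plays the arm $i\in\hat{\mathcal K}$ with the largest *all-sample* prediction $X_t^\top\hat\beta_i(\mathcal S_{i,t-1},\lambda_{2,t-1})$.

### 3.3. Main Result: Regret Analysis of LASSO Bandit

We keep BB's constants:
$$C_1=\frac{\phi_0^4}{512s_0^2\sigma^2x_{\max}^2},\qquad C_2=\min\Big\{\frac12,\frac{\phi_0^2}{256s_0x_{\max}^2}\Big\},\qquad C_3=\frac{1024KC_0x_{\max}^2}{p_\ast^3C_1},$$
$$q_0=\max\Big\{\frac{20}{p_\ast},\ \frac4{p_\ast C_2^2},\ \frac{12\log d}{p_\ast C_2^2},\ \frac{1024x_{\max}^2\log d}{h^2p_\ast^2C_1}\Big\}.$$

**Theorem 1.** *Suppose that Assumptions 1–4 hold, $K\ge2$, $d>2$, $q\ge4\lceil q_0\rceil$, and*
$$\lambda_1=\frac{\phi_0^2p_\ast h}{64s_0x_{\max}},\qquad\lambda_{2,0}=\frac{\phi_0^2}{2s_0\sqrt{p_\ast C_1}}.$$
*Then for every $T\ge1$,*
$$R_T\le\frac{C_3}{64}(\log T+\log d)\log T+2bx_{\max}Kq\,(2\log T+K+8).\tag{1}$$

The bound in BB's Theorem 1 is
$$C_3(\log T)^2+[2Kbx_{\max}(6q+4)+C_3\log d]\log T+2bx_{\max}C_5+2Kbx_{\max}+C_4,$$
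where their constants satisfy $C_4>0$ and $C_5\ge4(Kq)^2$. It follows from (1) term by term, since $K+8\le4Kq$. For $q=4\lceil q_0\rceil$, with all problem constants other than $s_0$ and $d$ fixed, we have $C_3=\mathcal O(s_0^2)$ and $q=\mathcal O(s_0^2\log d)$. Hence $R_T=\mathcal O(s_0^2[\log T+\log d]^2)$.

## 4. Key Steps of the Analysis

We prove one tail inequality (§4.1), apply it to the two estimators (§§4.2–4.3), and convert estimation error into regret (§§4.4–4.5).

We use Bernstein's inequality in the following form (Boucheron et al. 2013, Chapter 2). If $\xi_1,\dots,\xi_m$ are independent and centered, $|\xi_u|\le M$, and $\sum_u\mathrm{Var}(\xi_u)\le V$, then for $z>0$,
$$\Pr\Big[\Big|\sum_u\xi_u\Big|\ge z\Big]\le2\exp\Big[-\frac{z^2}{2V+2Mz/3}\Big].$$

### 4.1. A LASSO Tail Inequality for Non-anticipating Samples

Let $\mathcal F_u$ be generated by the covariates up to time $u$ and the noise variables before time $u$. A random set of times $\mathcal S$ is *non-anticipating* if $\{u\in\mathcal S\}\in\mathcal F_u$ for every $u$. Both $\mathcal T_i^k$ and $\mathcal S_{i,t}$ have this property.

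**Lemma 1.** *Fix an arm $i$, a number $\lambda>0$, a deterministic set $\mathcal D\subset[t]$ of size $m\ge1$, and a non-anticipating set $\mathcal S\subset[t]$. Let $n=m$ if $\mathcal S$ is identically $\mathcal D$, and $n=p_\ast m/2$ otherwise. Outside an event of probability at most*
$$2d^2\exp\Big[-\frac{p_\ast C_2^2m}{3}\Big]+2d\exp\Big[-\frac{n\lambda^2}{32\sigma^2x_{\max}^2}\Big],$$
*the following implication holds:*
$$\mathcal S\supset\{u\in\mathcal D:X_u\in U_i\}\quad\Longrightarrow\quad\|\hat\beta_i(\mathcal S,\lambda)-\beta_i\|_1\le\frac{4s_0\lambda}{p_\ast\phi_0^2}\cdot\frac{|\mathcal S|}{m}.$$

*Proof.* Write $\mathcal D'=\{u\in\mathcal D:X_u\in U_i\}$ and $p=\Pr[X\in U_i]\ge p_\ast$. We discard two events and then argue deterministically.

*Covariates.* Let $f$ be the constant $1$ or one of the functions $x\mapsto x_jx_l/x_{\max}^2$ with $j\le l$. There are at most $d^2$ choices. The variables $f(X_u)\mathbb I\{X_u\in U_i\}$, $u\in\mathcal D$, are i.i.d., lie in $[-1,1]$, and have variance at most $p$. Apply Bernstein's inequality to their centered versions, with $M=2$, $V=mp$ and $z=C_2mp$. Since $C_2\le1/2$, outside an event of probability at most $2d^2e^{-pC_2^2m/3}$ we have
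$$|\mathcal D'|\ge\frac{mp}2,\qquad\sum_{u\in\mathcal D'}(X_u^\top v)^2\ge mp\big(v^\top\Sigma_iv-C_2x_{\max}^2\|v\|_1^2\big)\quad\text{for all }v\in\mathbb R^d.\tag{2}$$

*Noise.* Let $W=\sum_{u\in\mathcal S}\varepsilon_{i,u}X_u$. Each $\varepsilon_{i,u}$ is independent of $\mathcal F_u$. Conditioning successively on $\mathcal F_t,\dots,\mathcal F_1$ therefore gives, for each coordinate $j$ and each sign,
$$\mathbb E\exp\big[\pm\theta W_j-\theta^2\sigma^2x_{\max}^2|\mathcal S|/2\big]\le1 .$$
Take $\theta=\lambda/(4\sigma^2x_{\max}^2)$. If $|\mathcal S|\ge n$ and $\pm W_j>\lambda|\mathcal S|/4$, the exponent exceeds $n\lambda^2/(32\sigma^2x_{\max}^2)$. By Markov's inequality and a union bound, outside an event of probability at most $2d\exp[-n\lambda^2/(32\sigma^2x_{\max}^2)]$,
$$|\mathcal S|\ge n\quad\Longrightarrow\quad\|W\|_\infty\le\lambda|\mathcal S|/4.\tag{3}$$

*Estimation error.* Suppose that (2) and (3) hold and that $\mathcal S\supset\mathcal D'$. Then $|\mathcal S|\ge n$. Put
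$$v=\hat\beta_i(\mathcal S,\lambda)-\beta_i,\qquad a=\|v_{\mathrm{supp}(\beta_i)}\|_1,\qquad\Lambda=\lambda|\mathcal S|.$$
The triangle inequality gives $\|\beta_i\|_1-\|\beta_i+v\|_1\le2a-\|v\|_1$. Comparing the LASSO objective at $\beta_i+v$ and at $\beta_i$, and using (3), we get
$$\sum_{u\in\mathcal S}(X_u^\top v)^2\le2W^\top v+\Lambda\big(\|\beta_i\|_1-\|\beta_i+v\|_1\big)\le\Lambda\big(2a-\|v\|_1/2\big).\tag{4}$$
Thus $\|v\|_1\le4a$, so Assumption 4 applies to $v$. By $\mathcal S\supset\mathcal D'$, (2) and the definition of $C_2$, the left side of (4) is at least
$$mp\big(\phi_0^2/s_0-16C_2x_{\max}^2\big)a^2\ge\gamma a^2,\qquad\text{where }\gamma=\frac{mp_\ast\phi_0^2}{2s_0}.$$
Hence $\Lambda\|v\|_1/2\le2\Lambda a-\gamma a^2\le\Lambda^2/\gamma$. This gives $\|v\|_1\le2\Lambda/\gamma$, as claimed. $\square$

**Remark 2.** The proof never conditions on the inclusion $\mathcal S\supset\mathcal D'$. That event may therefore depend on the data in any way.

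For the two applications, substituting the parameters of Theorem 1 gives
$$\frac{p_\ast C_2^2q}{3}\ge16\log d,\qquad\frac{q\lambda_1^2}{32\sigma^2x_{\max}^2}=\frac{qC_1p_\ast^2h^2}{256x_{\max}^2}\ge16\log d,\qquad\frac{\lambda_{2,t}^2}{32\sigma^2x_{\max}^2}=\frac{4\log(dt)}{p_\ast t}.\tag{5}$$

### 4.2. The Forced-Sample Estimator

Apply Lemma 1 with $\mathcal S=\mathcal D=\mathcal T_i^k$ and $\lambda=\lambda_1$, so that $n=m=kq$. By (5), we have $\|\tilde\beta_{i,k}-\beta_i\|_1\le h/(16x_{\max})$ except with probability at most $4d^{2-16k}\le4^{-k-3}$. Consequently, the event
$$A_k=\big\{|x^\top(\tilde\beta_{i,k}-\beta_i)|\le h/4\ \text{ for all }x\in\mathcal X,\ i\in[K]\big\}$$
satisfies $\Pr[A_k^c]\le K4^{-k-3}$.

On $A_k$, the screening step estimates every gap to within $h/2$ throughout $F_k$. It therefore keeps every arm of gap zero and removes every arm of gap above $h$. By Assumption 3, this has two consequences at each time $u\in F_k$:

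- **(a)** $\hat{\mathcal K}$ contains a best arm for $X_u$, and $\hat{\mathcal K}\subset\mathcal K_{opt}$.
- **(b)** If $i\in\mathcal K_{opt}$ and $X_u\in U_i$, then $\pi_u=i$.

### 4.3. The All-Sample Estimator

Let $t+1\in F_k$ with $k\ge4$, so that $t\ge2^{k-1}N\ge8N$. We use the window
$$\mathcal D=(F_{k-2}\cup F_{k-1}\cup F_k)\cap[t].$$
This is the interval $(2^{k-3}N,t]$ with two forced blocks removed, so
$$m=t-2^{k-3}N-2N\ge t/2\ge kq.$$
For each $i\in\mathcal K_{opt}$, apply Lemma 1 with $\mathcal S=\mathcal S_{i,t}$ and $\lambda=\lambda_{2,t}$. Here $n\ge p_\ast t/4$, so by (5) the exceptional probability is at most $2d^{2-16k}+2/t\le4^{-k-3}+2/t$. By (b), the inclusion required by the lemma holds on $A_{k-2}\cap A_{k-1}\cap A_k$.

Write $\delta_i=\|\hat\beta_i(\mathcal S_{i,t},\lambda_{2,t})-\beta_i\|_1$. The bounds on the $\delta_i$ can be added over arms at no cost, because $\sum_i|\mathcal S_{i,t}|\le t\le2m$. By a union bound, with probability at least $1-K4^{-k}-2K/t$,
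$$A_k\text{ holds}\qquad\text{and}\qquad\sum_{i\in\mathcal K_{opt}}\delta_i\le\delta:=\frac{8s_0\lambda_{2,t}}{p_\ast\phi_0^2}=4\sqrt{\frac{\log(dt)}{p_\ast^3C_1t}}.\tag{6}$$

### 4.4. Bounding the Expected Regret at a Free Time

Keep $t$ and $k$ as above. The event (6) and the errors $\delta_i$ are determined by the first $t$ rounds, which are independent of $X_{t+1}$. Condition on a history of these rounds that satisfies (6).

By (a), the chosen arm $j$ and some best arm $i$ both lie in $\hat{\mathcal K}\subset\mathcal K_{opt}$. The all-sample prediction for $j$ is at least that for $i$, so the regret satisfies
$$X_{t+1}^\top(\beta_i-\beta_j)\le\kappa_{ij}:=x_{\max}(\delta_i+\delta_j).$$
Sum over the pairs $i<j$ in $\mathcal K_{opt}$ and use Assumption 2. The conditional expected regret is at most
$$\sum_{i<j}\kappa_{ij}\Pr\big[0<|X^\top(\beta_i-\beta_j)|\le\kappa_{ij}\big]\le C_0x_{\max}^2\sum_{i<j}(\delta_i+\delta_j)^2\le KC_0x_{\max}^2\delta^2 .$$
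The last step uses $\delta_i+\delta_j\le\delta$ and $\sum_{i<j}(\delta_i+\delta_j)\le K\delta$. Charging $2bx_{\max}$ when (6) fails, we obtain
$$r_{t+1}\le\frac{C_3\log(dt)}{64\,t}+2bx_{\max}\Big(K4^{-k}+\frac{2K}t\Big).\tag{7}$$

### 4.5. Proof of the Main Result

*Proof of Theorem 1.* Inequality (7) covers all times except the first $8N$ and the blocks $B_k$ with $k\ge5$. Such a block starts after time $2^k$, so at most $\log_2T$ of them meet $[T]$. Each of these excluded times costs at most $2bx_{\max}$.

Sum (7) over the remaining times, using $\sum_{k\ge4}|F_k|4^{-k}\le N$ and $\sum_{2\le t<T}1/t\le\log T$. This gives
$$R_T\le\frac{C_3}{64}\log(dT)\log T+2bx_{\max}\big(8N+N\log_2T+KN+2K\log T\big).$$
Since $\log_2T\le\frac32\log T$ and $2K\le N/2$, inequality (1) follows. $\square$

## 5. Conclusions

The guarantee for the LASSO Bandit rests on one property of the policy: once screening is accurate, each optimal arm receives all the users for whom it is clearly best. Independent covariates on a fixed window then provide curvature, and a supermartingale controls the noise, whatever else the policy does.

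**Limitations.** Like BB's theorem, ours tunes the algorithm with problem constants that are usually unknown. It also retains the $(\log T)^2$ dependence on the horizon.

## References

Bastani, H., M. Bayati. 2020. Online decision making with high-dimensional covariates. *Operations Research* **68**(1) 276–294.

Boucheron, S., G. Lugosi, P. Massart. 2013. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

Bühlmann, P., S. van de Geer. 2011. *Statistics for High-Dimensional Data*. Springer.

de la Peña, V. H. 1999. A general class of exponential inequalities for martingales and ratios. *Annals of Probability* **27**(1) 537–564.

Goldenshluger, A., A. Zeevi. 2013. A linear response bandit problem. *Stochastic Systems* **3**(1) 230–261.

Lee, H., T. Hwang, M. Oh. 2025. Lasso bandit with compatibility condition on optimal arm. *ICLR*. arXiv:2406.00823.

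Li, W., A. Barik, J. Honorio. 2022. A simple unified framework for high dimensional bandit problems. *ICML*. arXiv:2102.09626.

Liu, J., Y. Song. 2025. Minimax rate-optimal algorithms for high-dimensional stochastic linear bandits. arXiv:2505.17400.

Oh, M., G. Iyengar, A. Zeevi. 2021. Sparsity-agnostic Lasso bandit. *ICML*. arXiv:2007.08477.

Wang, C.-H., G. Cheng. 2020. Online batch decision-making with high-dimensional covariates. *AISTATS*. arXiv:2002.09438.

Wang, X., M. M. Wei, T. Yao. 2018. Online learning and decision-making under generalized linear model with high-dimensional data. arXiv:1812.02962.

## Appendix. When Assumption 4 Covers Only the Optimal Arms

This appendix is not needed for Theorem 1. It concerns the assumption as BB print it. That assumption remains true when $\phi_0$ is decreased, so their theorem can be read either for a suitably small $\phi_0$ or for every admissible $\phi_0$. The first reading is true and the second is false.

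**Proposition 1.** *Suppose that Assumption 4 is imposed only on $\mathcal K_{opt}$, and keep the other hypotheses of Theorem 1.*

*(i) In every instance, (1) holds for all sufficiently small $\phi_0$.*

*(ii) There is an instance, with an admissible $\phi_0$, in which $R_T$ grows linearly in $T$.*

*Proof.* (i) Compatibility of a sub-optimal arm $i$ was used only to bound $\Pr[A_k^c]$, so it suffices to recover that bound. Take $U_i=\mathcal X$, so that $\Sigma_i=\Sigma:=\mathbb E[XX^\top]$. After deleting a null set, $\mathcal X$ is a bounded subset of the range of $\Sigma$. Hence there is a finite $L$ with $(x^\top v)^2\le L\,v^\top\Sigma v$ for all $x\in\mathcal X$ and $v\in\mathbb R^d$.

With $\mathcal S=\mathcal D=\mathcal T_i^k$ and $\lambda=\lambda_1$, statements (2) and (3) still hold except with probability at most $4^{-k-3}$, since their proofs do not use compatibility. Let $v=\tilde\beta_{i,k}-\beta_i$. Because $\|\beta_i\|_1-\|\beta_i+v\|_1\le2b-\|v\|_1$, inequality (4) holds with $b$ in place of $a$. Thus $\|v\|_1\le4b$, and (2) gives
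$$v^\top\Sigma v\le2b\lambda_1+16b^2x_{\max}^2C_2 .$$
The right side does not depend on $k$ and tends to zero with $\phi_0$. Once it is at most $h^2/(16L)$, we have $|x^\top v|\le h/4$ on $\mathcal X$, as required.

(ii) Let $K=2$, $d=3$ and $\sigma=1$, with all noise variables equal to zero. Let $X$ equal $w=(-1,1,0)$ with probability $2^{-12}$, and $(1,0,0)$ otherwise. Take $\beta_1=(1,0,0)$ and $\beta_2=(0,-2,0)$.

Arm 1 is better by exactly $1$ at both points. Assumptions 1–3 hold with $\mathcal K_{opt}=\{1\}$, $x_{\max}=s_0=C_0=p_\ast=1$, $b=2$ and $h=1/2$. Since $v^\top\Sigma_1v\ge v_1^2/2$ for all $v$, arm 1 satisfies the compatibility condition with $\phi_0^2=1/2$. The prescribed penalty is then $\lambda_1=2^{-8}$.

Fix $t\in F_k$, and let $\rho$ be the fraction of times $u\in\mathcal T_2^k$ with $X_u=w$. The average squared loss of arm 2 on $\mathcal T_2^k$ has gradient $4\rho w$ at the origin. By convexity, $\tilde\beta_{2,k}=0$ whenever $4\rho<\lambda_1$. By Markov's inequality, this happens with probability at least $3/4$. The argument of §4.2 applies to arm 1 and gives $w^\top\tilde\beta_{1,k}\le-7/8$ with probability at least $3/4$.

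If both events occur and $X_t=w$, screening removes arm 1 and the regret is $1$. Since $X_t$ is independent of the two events, $r_t\ge2^{-13}$ at every free time. All but $\mathcal O(\log T)$ times in $[T]$ are free, so $R_T$ grows linearly. $\square$

The threshold in (i) depends on $L$, which may grow with $d$. Assumption 4 in the form of §2.1 avoids this dependence.
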